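# ETH-hardness of approximating node-connectivity augmentation with sublinear requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

In Node-Connectivity Augmentation (node-CA) we are given a graph on $n$ nodes and requirements $r(u,v)\le k$. The goal is to add the fewest edges (any edge is allowed) so that every pair $u,v$ has $r(u,v)$ internally disjoint paths. Kortsarz and Nutov gave ratio $O(k\log n)$, and ratio $O(\log n)$ if even one node may be shared by the paths. The known superlogarithmic lower bound for node-CA needs $k=\Theta(n)$.

We prove lower bounds for $k=o(n)$, in directed and undirected graphs. Let $k\le n^{1-1/D}$, where $D=D(n)$ is efficiently computable and $1000\log\log n\le D\le \log n/\log\log n$. Assuming the Exponential Time Hypothesis (ETH), no polynomial time algorithm has ratio $2^{D/150}$. For $k\le n/\log n$ this bound is $n^{\Omega(1/\log\log n)}$.

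The exponent is optimal up to a factor $O(\log D)$, since we also give an algorithm with ratio $(2D)^{O(D)}\log^2 n$. Thus a polylogarithmic ratio exists for $D=O(\log\log n/\log\log\log n)$ and, under ETH, does not exist for $D=\omega(\log\log n)$.

## 1. Introduction and preliminaries

### 1.1. The problem and our results

Let $\lambda_G(u,v)$ be the maximum number of $uv$-paths in $G$ that pairwise share no edge and no internal node.

**Node-Connectivity Augmentation (node-CA):**

*Instance:* A directed or undirected graph $G_0=(V,E_0)$ and nonnegative integer requirements $r(u,v)$ on pairs of distinct nodes.

*Objective:* Find a smallest set $F$ of new edges such that $\lambda_{G_0+F}(u,v)\ge r(u,v)$ for all $u,v$.

Let $n=|V|$ and $k=\max r(u,v)$. Kortsarz and Nutov [14] studied the more general problem in which only the nodes of a given set $S\subseteq V$ cannot be shared. For $S\ne V$ they obtained the optimal ratio $O(\log n)$, by attaching all new edges to one node outside $S$. For node-CA, which is the case $S=V$, they simulated this node by $k$ nodes and obtained ratio $O(k\log n)$.

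As evidence that some loss is necessary, they pointed to the $2^{\log^{1-\varepsilon}n}$ lower bound of Nutov [17], which assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ and needs $k=\Theta(n)$. This leaves open that the factor $k$ can be removed whenever $k=o(n)$. Under standard assumptions we show that it cannot, and we nearly determine what must replace it.

**Theorem 1.** *The following hold for both directed and undirected node-CA, even if all requirements are in $\{0,k\}$ and every pair with a positive requirement lacks exactly one path.*

*(i) Let $D=D(n)$ be an integer function, computable in time polynomial in $n$, with $1000\log\log n\le D\le\log n/\log\log n$ for large $n$. Unless ETH fails, instances with $k\le n^{1-1/D}$ admit no polynomial time $2^{D/150}$-approximation.*

*(ii) Fix $\beta,\varepsilon>0$ with $\beta+\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, instances with $k\le n/2^{\log^\beta n}$ admit no polynomial time $2^{\log^{1-\beta-\varepsilon}n}$-approximation.*

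Theorem 1 is our main result. The next theorem shows that it cannot be improved by much.

**Theorem 2.** *Directed and undirected node-CA admit a polynomial time algorithm whose ratio is $(2D)^{O(D)}\log^2 n$ whenever $k\le n^{1-1/D}$ and $D\ge1$.*

For concrete values of $k$ we get the following. In the last two rows $0<\beta<1$ and $c\ge1$ are constants.

| Bound on $k$ | Lower bound under ETH | Ratio from Theorem 2 |
|---|---|---|
| $n^{1-\Omega(\log\log\log n/\log\log n)}$ | — | polylogarithmic |
| $n^{1-o(1/\log\log n)}$ | superpolylogarithmic | — |
| $n/2^{\log^\beta n}$ | $2^{\Omega(\log^{1-\beta}n)}$ | $2^{O(\log^{1-\beta}n\,\log\log n)}$ |
| $n/\log^c n$ | $n^{\Omega(1/\log\log n)}$ | — |

To make $k$ small relative to $n$ one would like to pad a hard instance. The algorithm of [14] is an obstacle to this. If each pair lacks one path, then a single isolated node serves as a node outside $S$, and the padded instance has ratio $O(\log n)$. Padding by a long path that all pairs use fails too, since its two ends together do the same job.

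The padding must therefore be covered by few disjoint paths in many different ways, so that *every* small set of its nodes lies in a minimum cut of some pair. We show that the $d$-dimensional grid with all diagonals has this property for sets of fewer than $2^{d/2}$ nodes. We combine it with hard instances whose gap is polynomial in their optimum.

### 1.2. Related work

Frank [7] solved the undirected edge-connectivity version in polynomial time. He also showed that the directed version contains Set-Cover already for $k=1$, which gives an $\Omega(\log n)$ lower bound for directed node-CA unless P = NP. For undirected node-CA, Nutov [18] obtained ratio $O(k\log^2k)$.

Uniform requirements are easier. The directed problem is then polynomial [8], and augmentation by one has a constant ratio even with edge costs [2].

When edges have costs, or only specified edges may be added, strong lower bounds are known for general requirements. Under standard assumptions, these include $2^{\log^{1-\varepsilon}n}$ by Kortsarz, Krauthgamer and Lee [13], and $k^{\Omega(1)}$ by Chakraborty, Chuzhoy and Khanna [4]. See also the recent work of Long, Mahabadi and Tarnawski [15].

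### 1.3. Comparison to related work

To our knowledge, no superlogarithmic lower bound was known for node-CA with $k=o(n)$. In the models of [4,13,15] padding is harmless, because edges to the added nodes can be forbidden. Theorem 2 shows that the difference is real: for $k\le n^{1-\Omega(1)}$, node-CA has ratio $O(\log^2 n)$.

Several of our tools come from earlier work.

- Forcing nodes into a cut by making them common neighbors of a pair, and discouraging unintended edges by replication, follow [13,17].
- Grids traversed in many directions appear in the Ruzsa–Szemerédi graphs of Fischer et al. [6] and in Hesse's shortcut lower bound [11]. The property we need, Proposition 2.4, concerns cuts instead.
- Creating a gap by guessing the hash of a solution is due to Marx [16]; see also [10]. His formulas read a variable many times, which a single edge cannot imitate. We avoid this by the row and column encoding familiar from low-degree tests [19].
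- Theorem 2 treats tails and heads separately, as in [14]. It handles the largest deficiencies first, as in [9], and its analysis uses min-wise hashing [3,5].

Our bounds differ by a factor $O(\log D)$ in the exponent, and we do not close this gap. We also do not determine the approximability for $k$ between $n/\log n$ and $n$.

### 1.4. Notation and preliminaries

New edges are called *links*, and parallel edges are allowed. We write $\mathrm{opt}$ for the optimal number of links, $[m]$ for $\{1,\dots,m\}$, and $\log$ for $\log_2$. A *demand* is a pair with a positive requirement. ETH [12] implies that 3SAT on $\nu$ variables has no $2^{o(\nu)}$ time algorithm.

A *cut* for $(u,v)$ in a graph $J$ is a partition $(X,Q,Y)$ of $V$ with $u\in X$ and $v\in Y$. Its *value* is $|Q|$ plus the number of edges from $X$ to $Y$. By Menger's theorem the minimum value is $\lambda_J(u,v)$. Cuts of this value are *tight*.

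By uncrossing, the intersection of the sides $X$ of all tight cuts is itself such a side, and the same holds for the sides $Y$ (cf. [14, Proposition 2.8]). Both intersections can be found by a maximum flow computation.

Replacing each edge by two opposite edges turns ratio $\rho$ for directed graphs into ratio $2\rho$ for undirected graphs, with the same $n$ and $k$ [14, Proposition 2.2]. So we prove Theorem 1 for undirected graphs, with a factor 2 to spare, and Theorem 2 for directed graphs.

## 2. Proof of Theorem 1

The reduction passes through two auxiliary problems.

A *read-once system* $\Phi$ is a list of AND/OR formulas over a common set of variables, in which no variable occurs twice in the same formula. Let $w(\Phi)$ be the least number of true variables in an assignment that satisfies all the formulas.

An instance $I$ of *Induced Connection* is an undirected graph $H$ with triples $(W_j,u_j,v_j)$, $j\in[p]$. The sets $W_j\subseteq V(H)$ all have the same size, and $u_j,v_j$ lie in different components of $H[W_j]$. A link set $F$ is feasible if $u_j$ and $v_j$ are connected in $(H+F)[W_j]$ for every $j$. Any link is allowed, and $\mathrm{opt}(I)$ is the least size of a feasible set.

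We prove three statements. The third one is the padding step.

**Lemma 2.1.** *Let $\varphi$ be a 3-CNF formula with $\nu$ variables and $P$ clauses. Let $a\ge2$ be an integer and let $L\ge72a$ be a power of two. In time $(P\,2^{\nu/a}L^{a^2})^{O(1)}$ one can construct a read-once system $\Phi$ such that $w(\Phi)\le2PL^5$ if $\varphi$ is satisfiable, and $w(\Phi)>L^6$ otherwise.*

**Lemma 2.2.** *Let $\Phi$ be a read-once system and let $R\ge2$ be a power of two. In time polynomial in $R$ and the size of $\Phi$ one can construct an instance $I$ of Induced Connection such that $\mathrm{opt}(I)\le R\,w(\Phi)$, and $\mathrm{opt}(I)\ge R^2/2$ if $w(\Phi)>R$.*

**Lemma 2.3.** *Let $I$ be an instance of Induced Connection and let $d\ge1$ be an integer. Put $n_1=|V(H)|+2^{d+1}p$, and let $n\ge n_1+2^d$. In time polynomial in $n$ one can construct an undirected node-CA instance on $n$ nodes, with requirements in $\{0,k\}$ and connectivity $k-1$ for every demand, such that*
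$$k\le n_1+2d\,n^{1-1/d}\qquad\text{and}\qquad \min\{\mathrm{opt}(I),\,2^{d/2-1}\}\le\mathrm{opt}\le\mathrm{opt}(I).$$

We always take $d=4\log R$, so that $2^{d/2-1}=R^2/2$. Lemmas 2.2 and 2.3 then give a node-CA instance with
$$\mathrm{opt}\le R\,w(\Phi),\qquad\text{and}\qquad \mathrm{opt}\ge R^2/2\ \text{ if } w(\Phi)>R. \tag{1}$$

**Proof of Theorem 1(i).** Let $\varphi$ have $\nu$ variables, with $\nu$ large, and $P\le8\nu^3$ distinct clauses. Put
$$a=\lceil\log^{1/4}\nu\rceil,\quad \mu=\lceil\nu/\sqrt a\,\rceil,\quad n=2^\mu,\quad D=D(n),\quad L=2^{\lfloor D/72\rfloor},\quad R=L^6 .$$
Since $D\ge1000\log\mu$, we have $L\ge\nu^{13}\ge72a$. Apply the three lemmas with $d=4\log R\le D/3$.

We have $\nu/a=o(\mu)$ and $a^2\log L\le a^2\mu/\log\mu=o(\mu)$. Also $P$, $R$ and $2^d$ are $n^{o(1)}$. Hence $n_1=n^{o(1)}$, Lemma 2.3 applies, and the construction takes time $n^{O(1)}$. As $n^{1/D}\ge\log n\ge 3d$,
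$$k\le n^{o(1)}+2d\,n^{1-3/D}\le n^{o(1)}+n^{1-2/D}\le n^{1-1/D}.$$

By (1), $\mathrm{opt}\le2PL^{11}$ if $\varphi$ is satisfiable, and $\mathrm{opt}\ge L^{12}/2$ otherwise. For large $\nu$ the gap is
$$L/(4P)\ge\sqrt L\ge2^{D/144-1/2}>2\cdot2^{D/150}.$$
An algorithm with ratio $2\cdot 2^{D/150}$ would thus decide $\varphi$ in time $n^{O(1)}=2^{o(\nu)}$. ∎

**Proof of Theorem 1(ii).** A Label-Cover instance is a biregular bipartite graph with sides $U,U'$, two label sets, and a map $\pi_{xy}$ from the labels of $x$ to those of $y$ for each edge $xy$, where $x\in U$. A labeling satisfies $xy$ if $\pi_{xy}$ maps the label of $x$ to that of $y$.

We use the following consequence of the PCP and parallel repetition theorems [1,20]. For fixed $\varepsilon>0$, 3SAT reduces in quasi-polynomial time to Label-Cover instances of size $N$ as follows. In the yes case some labeling satisfies all edges. In the no case every labeling satisfies at most a fraction $\delta=2^{-\log^{1-\varepsilon}N}$ of them.

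Replace each node of $U$ by $|U'|$ twins and each node of $U'$ by $|U|$ twins. The graph becomes regular, with $m\le N^2$ nodes on each side. The optimal fraction does not change, as is seen by choosing a random twin of every node.

Take a variable $[x,\alpha]$ for each node $x$ and label $\alpha$, and for each edge $xy$ take the read-once formula
$$\bigvee_{\gamma\in\operatorname{Im}\pi_{xy}}\Big([y,\gamma]\wedge\bigvee_{\alpha\in\pi_{xy}^{-1}(\gamma)}[x,\alpha]\Big).$$
In the yes case $w(\Phi)\le2m$.

Let $g=1/(12\sqrt\delta)$ and suppose that $w(\Phi)\le2gm$. On each side at most $m/4$ nodes have more than $8g$ true variables. So at least half of the edges have at most $8g$ true variables at each end. Choosing labels at random among the true ones satisfies an expected fraction of at least $1/(128g^2)>\delta$. Hence $w(\Phi)>2gm$ in the no case.

Let $R$ be a power of two in $(gm,2gm]$. By (1) the gap is at least $R/(4m)>g/4$. Also $d=4\log R\le16\log N$.

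Take $n=2^\mu$ with $\mu=\lceil(48\log N)^{1/(1-\beta)}\rceil$. Then $n$ is quasi-polynomial in $N$, $n_1=N^{O(1)}=n^{o(1)}$, and $n^{1/d}\ge2^{3\mu^\beta}$. So $k\le n/2^{\mu^\beta}$ for large $N$. Finally, $g/4=2^{\Omega(\mu^{(1-\beta)(1-\varepsilon)})}$, which exceeds $2\cdot2^{\mu^{1-\beta-\varepsilon}}$ for large $N$. ∎

It remains to prove the lemmas. We begin with the padding.

Let $K$ be the graph on $[m]^d$ in which distinct nodes are adjacent if they differ by at most 1 in every coordinate. For $\sigma\in\{-1,1\}^d$, a *$\sigma$-line* is a maximal path of the form $x,\,x+\sigma,\,x+2\sigma,\dots$ in $K$. The $\sigma$-lines partition the nodes, and their number is
$$\kappa=m^d-(m-1)^d .$$
Let $A_\sigma$ and $B_\sigma$ be the sets of their first and last nodes. Write $x\prec_\sigma y$ if $\sigma_i(y_i-x_i)>0$ for all $i$. A given ordered pair $(x,y)$ satisfies this for at most one $\sigma$.

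**Proposition 2.4.** *Suppose that $Z\subseteq[m]^d$ contains no nodes $x,y$ with $x\prec_\sigma y$. Then some set $Q\supseteq Z$ of exactly $\kappa$ nodes meets every path from $A_\sigma$ to $B_\sigma$ in $K$.*

**Proof.** We may assume that $Z\neq\emptyset$. Define
$$f(x)=\max_{z\in Z}\ \min_{i\in[d]}\ \sigma_i(x_i-z_i).$$
This integer function changes by at most 1 along every edge, and increases by exactly 1 at each step of a $\sigma$-line. By the assumption it vanishes on $Z$.

Put one node of each $\sigma$-line into $Q$. If $f$ has a zero on the line, take that node. Otherwise take the first node if $f$ is positive on the line, and the last node if $f$ is negative on it.

Then $Q$ contains all zeros of $f$, so $Z\subseteq Q$. Moreover, $f<0$ on $A_\sigma-Q$ and $f>0$ on $B_\sigma-Q$. A path between these two sets contains a zero of $f$, and so meets $Q$. ∎

**Proof of Lemma 2.3.** Let $m=\lfloor(n-n_1)^{1/d}\rfloor\ge2$. Start with the disjoint union of $H$, the grid $K$, and $n-n_1-m^d$ isolated *spare* nodes. For every $j\in[p]$ and $\sigma\in\{-1,1\}^d$ add two *terminals* $u_{j\sigma},v_{j\sigma}$. There are now $n$ nodes.

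Let $N_{j\sigma}$ consist of the spare nodes, the nodes of $V(H)-W_j$, and all terminals except $u_{j\sigma},v_{j\sigma}$. Its size $c$ does not depend on $j,\sigma$. Add edges as follows:

- join $u_{j\sigma}$ to all nodes of $N_{j\sigma}\cup A_\sigma\cup\{u_j\}$;
- join $v_{j\sigma}$ to all nodes of $N_{j\sigma}\cup B_\sigma\cup\{v_j\}$.

Two terminals are joined by at most one edge. The demands are the pairs $(u_{j\sigma},v_{j\sigma})$, with requirement $k=c+\kappa+1$.

Since $c<n-m^d$, we have $k\le n-(m-1)^d$. With $\xi=(n-n_1)^{1/d}$,
$$(m-1)^d\ge(\xi-2)^d\ge\xi^d-2d\,\xi^{d-1},$$
and the bound on $k$ follows.

Each demand has $k-1$ internally disjoint paths, through the nodes of $N_{j\sigma}$ and along the $\sigma$-lines. These paths avoid $W_j$. A feasible solution of $I$ supplies one more path, through $W_j$. Hence $\mathrm{opt}\le\mathrm{opt}(I)$.

Now let $F$ be any set of fewer than $2^{d/2-1}$ links, so that $F$ has $z<2^{d/2}$ endnodes. Call $\sigma$ *spoiled* if some endnode is a terminal with index $\sigma$, or if two endnodes $x,y$ in $K$ satisfy $x\prec_\sigma y$. Each endnode, and each ordered pair of distinct endnodes, spoils at most one vector. As $z^2<2^d$, some $\sigma$ is not spoiled.

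Fix this $\sigma$. Let $Q$ be given by Proposition 2.4 for the endnodes that lie in $K$, and let $F'$ consist of the links of $F$ with both ends in $V(H)$.

Suppose that $u_j,v_j$ are not connected in $(H+F')[W_j]$. Delete the $k-1$ nodes of $N_{j\sigma}\cup Q$ from $G_0+F$. What remains is $W_j$, $K-Q$, and the two nonadjacent terminals $u_{j\sigma},v_{j\sigma}$. Every surviving link has both ends in $W_j$. A path between the two terminals must therefore run from $u_j$ to $v_j$ in $(H+F')[W_j]$, or from $A_\sigma$ to $B_\sigma$ in $K-Q$. Neither is possible, so $F$ is infeasible.

Thus if $F$ is feasible then $F'$ is feasible for $I$, which gives the lower bound on $\mathrm{opt}$. For $F=\emptyset$ no vector is spoiled, and the same argument shows that every demand has connectivity exactly $k-1$. ∎

**Remark.** The grid neutralizes only $2^{\Theta(d)}$ links, while we need $d=O(D)$. To obtain a gap of $2^{\Omega(D)}$ we therefore need instances whose gap is polynomial in their optimum. The Label-Cover instances above do not provide this. Lemma 2.1 does.

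**Proof of Lemma 2.2.** Let $\mathcal X$ be the variable set. Represent the $j$th formula by a two-terminal network $\Gamma_j$, using series composition for AND and parallel composition for OR. The edges of $\Gamma_j$ are distinct variables, and the formula holds exactly when the true edges connect the two terminals. Add isolated nodes so that all networks have equally many nodes.

Let $\mathcal G$ be a pairwise independent family of functions $g:\mathcal X\to[R]$ of polynomial size, with $|\mathcal G|\ge R^2$. For instance, take all affine maps on the smallest field of characteristic 2 with at least $\max\{|\mathcal X|,R\}$ elements, and truncate their values to $\log R$ bits.

The graph $H$ has two *ports* $(x,i,0),(x,i,1)$ for every $x\in\mathcal X$ and $i\in[R]$. For every $j$ and $g\in\mathcal G$ it also has a private copy of the node set of $\Gamma_j$. If the edge $x$ of $\Gamma_j$ has ends $y_0,y_1$, join their copies to $(x,g(x),0)$ and $(x,g(x),1)$, respectively. There are no other edges.

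There is one triple for each $(j,g)$. Its set $W_{jg}$ consists of the private nodes of $(j,g)$ and the ports $(x,g(x),0),(x,g(x),1)$ for all $x\in\mathcal X$. The two nodes to be connected are the copies of the terminals of $\Gamma_j$. Since the formula is read-once, each port has degree at most 1 in $H[W_{jg}]$. So these two nodes lie in different components.

Call a link *proper for $x$* if it joins $(x,i,0)$ to $(x,i,1)$ for some $i$. Given a satisfying assignment, the proper links of its true variables form a feasible set. Hence $\mathrm{opt}(I)\le R\,w(\Phi)$.

Conversely, let $F$ be feasible with $|F|<R^2/2$, and choose $g\in\mathcal G$ at random. Call a link *alive* if it lies inside $W_{jg}$ for some $j$. A proper link is alive with probability $1/R$. Any other link is alive with probability at most $1/R^2$:

- if it has a private end, the probability is at most $1/|\mathcal G|$;
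- if it joins ports of different variables, the probability is $1/R^2$;
- if it joins ports of one variable with different indices $i$, the probability is $0$.

So some improper link of $F$ is alive with probability less than $1/2$. By Markov's inequality, more than $R$ proper links of $F$ are alive with probability less than $1/2$.

Fix $g$ for which neither event occurs. Since $F$ is feasible for every triple $(j,g)$, the variables of the alive links connect the terminals of every $\Gamma_j$. Hence $w(\Phi)\le R$. ∎

**Proof of Lemma 2.1.** Let $q=L^5$, let $\mathbb F$ be the field with $2q$ elements, and fix $T\subseteq\mathbb F-\{0\}$ with $|T|=q$.

Split the variables of $\varphi$ into $b=\lceil\nu/(a^2\log 2q)\rceil$ blocks of $a^2\log 2q$ bits, adding dummy variables if needed. View an assignment to a block as the coefficient list of a bivariate polynomial over $\mathbb F$ of degree less than $a$ in each variable.

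A *local solution* is a pair $(C,\alpha)$, where $C$ is a clause and $\alpha$ assigns a polynomial $\alpha_i$ to each of the at most three blocks $i$ that meet $C$, so that $C$ is satisfied.

Let $\mathcal P$ be the set of $b$-tuples of univariate polynomials over $\mathbb F$ of degree less than $a$. For every local solution $(C,\alpha)$, every $s\in T$ and every $\rho\in\mathcal P$, take two variables $\mathrm{row}(C,\alpha,s,\rho)$ and $\mathrm{col}(C,\alpha,s,\rho)$. For each point $(s,t)\in T^2$ the system contains the formula
$$\bigvee_{v\in\mathbb F^b}\ \bigwedge_C\ \bigvee_{\alpha}\ \Big[\Big(\bigvee_{\rho:\,\rho(t)=v}\mathrm{row}(C,\alpha,s,\rho)\Big)\wedge\Big(\bigvee_{\rho:\,\rho(s)=v}\mathrm{col}(C,\alpha,t,\rho)\Big)\Big].$$
Here $\alpha$ ranges over the local solutions for $C$ with $\alpha_i(s,t)=v_i$ for all blocks $i$ that meet $C$. This range is nonempty, because $s,t\ne0$ and each block has $a^2\ge4$ coefficients, at least one of which $C$ does not touch.

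The formula is read-once, since $\rho$ determines $v$. The number of variables is at most $2Pq(2q)^{3a^2+ab}$, which gives the time bound.

Suppose that polynomials $f_1,\dots,f_b$ encode a satisfying assignment, and let $\alpha_C$ be its restriction to the blocks that meet $C$. For all $C$ and all $s,t\in T$, set
$$\mathrm{row}\big(C,\alpha_C,s,(f_i(s,\cdot))_i\big)\qquad\text{and}\qquad\mathrm{col}\big(C,\alpha_C,t,(f_i(\cdot,t))_i\big)$$
to true. These $2Pq$ variables satisfy the formula of $(s,t)$, with $v=(f_i(s,t))_i$.

Conversely, suppose that $\Phi$ is satisfied with at most $Lq=L^6$ true variables. For each point $(s,t)$ fix a vector $v$, and one local solution per clause, that witness its formula. Say that the point *uses* these local solutions.

For a local solution $\omega$, let $x_\omega$ be the number of $s$ for which some $\mathrm{row}(\omega,s,\cdot)$ is true. Let $y_\omega$ be the number of $t$ for which some $\mathrm{col}(\omega,t,\cdot)$ is true. Then $\sum x_\omega\le Lq$ and $\sum y_\omega\le Lq$, and at most $x_\omega y_\omega$ points use $\omega$.

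Call $\omega$ *popular* if $y_\omega\ge q/(2L)$. At most $Lq\cdot q/(2L)=q^2/2$ points use an unpopular local solution.

There are at most $2L^2$ popular local solutions, and they contain at most $6L^2$ polynomials. By the Schwartz–Zippel lemma, two distinct such polynomials agree on fewer than $2aq$ points of $T^2$. So the number of points at which some two of them agree is less than $18L^4\cdot2aq\le q^2/2$.

Hence some point $(s,t)$ uses only popular local solutions and gives distinct values to distinct polynomials among them. The polynomials that it uses for block $i$ all take the value $v_i$ at $(s,t)$, so they coincide. Its local solutions therefore combine into a satisfying assignment of $\varphi$. ∎

The proof of Theorem 1 is complete.

## 3. Proof of Theorem 2

Let $J$ be a directed graph on $V$. Call an ordered pair $(x,y)$ of nodes, possibly equal, a *hub* for $(u,v)$ if every tight cut $(X,Q,Y)$ for $(u,v)$ has $x\in Y$ or $y\in X$. Equivalently, adding the links $ux$ and $yv$ increases $\lambda_J(u,v)$. So this property can be tested in polynomial time. Hubs will play the role that the node outside $S$ has in [14].

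**Lemma 3.1.** *Let $k\le n^{1-1/D}$, and let $\mathcal D$ be a nonempty set of pairs of connectivity less than $k$ in $J$. Then some pair $(x,y)$ is a hub for at least a fraction $\eta_0=(2D)^{-O(D)}$ of $\mathcal D$.*

The algorithm starts with $J=G_0$ and repeats the following round until all requirements are met.

1. Let $\Delta$ be the largest deficiency $r(u,v)-\lambda_J(u,v)$, and let $\mathcal D$ be the set of pairs that attain it. Find $(x,y)$ that is a hub for a largest subset $\mathcal D'\subseteq\mathcal D$.
2. For $i\in\mathcal D'$, let $X_i$ and $Y_i$ be the intersections of the sides $X$ and of the sides $Y$ of its tight cuts. Greedily choose a node set $T$ that meets at least $3/4$ of the sets $X_i$. Choose $T'$ in the same way for the sets $Y_i$.
3. Add to $J$ the links $tx$ for $t\in T$ and $yt'$ for $t'\in T'$, omitting loops.

Each $X_i$ is a side of a tight cut, so it contains the tails of at least $\Delta$ links of an optimal solution. Thus each greedy step meets at least a fraction $\Delta/\mathrm{opt}$ of the remaining sets, and $|T|\le3\,\mathrm{opt}/\Delta$. The same bound holds for $T'$.

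For at least half of the pairs in $\mathcal D'$, both $X_i$ and $Y_i$ are met. Every tight cut of such a pair is crossed by a new link, so its deficiency drops.

Each value of $\Delta$ therefore lasts for $O(\eta_0^{-1}\log n)$ rounds, and each of these rounds adds at most $6\,\mathrm{opt}/\Delta$ links. Summing over $\Delta\le k$ gives $O(\eta_0^{-1}\log^2n)\cdot\mathrm{opt}$ links. The total deficiency drops in every round, so the running time is polynomial.

It remains to prove Lemma 3.1. Take two copies $z^+,z^-$ of every node $z$. For $i=(u,v)\in\mathcal D$, fix a maximum family of internally disjoint $uv$-paths. Let $M_i$ be the matching that consists of

- $y^+z^-$ for every edge $yz$ between two internal nodes of one of these paths;
- $z^+z^-$ for every node $z\ne u,v$ that lies on none of them.

It misses at most $2(k-1)+4\le4k$ of the $2n$ copies.

For elements $f=a^+b^-$ and $f'=c^+z^-$ of $M_i$, write $f\to f'$ if $a=z$ or $az$ is an edge of $J$. Say that $f$ *reaches* $f'$ if they are related in the reflexive and transitive closure of $\to$.

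**Proposition 3.2.** *If the element of $M_i$ containing $x^-$ reaches the element containing $y^+$, then $(x,y)$ is a hub for $i$.*

**Proof.** Suppose that a tight cut has $x\notin Y$ and $y\notin X$. As long as there is an edge from $X-u$ to $Y$, move its tail to $Q$. The cut stays tight, and still $x\notin Y$ and $y\notin X$. So assume that there is no such edge.

By tightness, every node of $Q$ lies on one of the fixed paths. Moreover, each path runs in $X$, passes one node of $Q$ or one edge from $X$ to $Y$, and then stays in $Y$. Hence for $a^+b^-\in M_i$, if $b\notin Y$ then $a\in X-u$.

In turn, if $a\in X-u$, and $a=z$ or $az$ is an edge, then $z\notin Y$. Applying these two implications alternately, starting from $x\notin Y$, gives $y\in X$. This is a contradiction. ∎

**Proof of Lemma 3.1.** Let $\eta$ be the largest fraction of $\mathcal D$ that has a common hub. The pair $(v,u)$ is a hub for $(u,v)$, so $\eta\ge n^{-2}$. This suffices if $n^{1/D}<144$. Assume that $n^{1/D}\ge144$.

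*Choosing a region.* For a nonempty set $W$ of copies, let $\partial_j(W)$ be the number of its members that $M_j$ does not match within $W$. Let $\partial(W)$ be the average of $\partial_j(W)$ over $j\in\mathcal D$, and put $\psi(W)=\partial(W)/|W|$.

Choose $W$ to minimize $\psi(W)|W|^{1/(4D)}$, and subject to this to minimize $|W|$. Comparison with the set of all copies gives
$$\psi(W)\le2n^{-1/D}(2n)^{1/(4D)}\le2n^{-1/(2D)}\le1/6 .$$

By Markov's inequality, some $i\in\mathcal D$ satisfies $\partial_i(W)\le3\partial(W)$ and has at most $3\eta|W|^2/4$ hubs $(x,y)$ with $x^-,y^+\in W$. Fix this $i$. Let $E$ be the set of elements of $M_i$ with both ends in $W$. Then $|W|/4\le|E|\le|W|/2$.

For nonempty $C\subseteq E$, define $h(C)$ so that exactly $e^{-h(C)}|C|^2$ ordered pairs $(f,f')\in C^2$ have $f$ reaching $f'$. By Proposition 3.2,
$$e^{-h(E)}\le12\eta. \tag{2}$$
It suffices to show that $h(E)=O(D\log2D)$, so assume that $h(E)\ge4$.

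*Convex sets.* Call $U\subseteq E$ *convex* if it contains every element of $E$ that both reaches and is reached by elements of $U$. Let $\widehat U$ be the set of the $2|U|$ ends of its elements.

For $j\in\mathcal D$, draw an arc from $f\in E$ to $f'\in E$ if $M_j$ matches the plus end of $f$ to the minus end of $f'$. Such an arc implies $f\to f'$. These arcs partition $E$ into directed cycles, possibly loops, and directed paths, which we call *$j$-paths*.

A convex set $U$ contains or avoids each cycle, and meets each $j$-path in an interval. Hence
$$\partial_j(\widehat U)=2\cdot(\text{number of $j$-paths that meet }U). \tag{3}$$
Also $\partial_j(\widehat E)\le\partial_j(W)+\partial_i(W)$. So the average number of $j$-paths is at most $2\partial(W)$.

*Regularizing.* Choose a nonempty convex set $C$ that maximizes $|C|\,h(C)$, and put $h=h(C)$. Comparison with $E$ gives $h\ge h(E)\ge4$ and $|C|\ge|W|/h$.

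Let $C_1$ consist of the elements of $C$ that reach at most $e^{-h/2}|C|$ elements of $C$. This set is convex, and $|C-C_1|\le e^{-h/2}|C|\le|C|/6$.

For $f\in C_1$, let $A(f)$ be the set of elements of $C_1$ that reach $f$. If $f$ reaches $f'$ then $A(f)\subseteq A(f')$. So the sets
$$C_2=\{f\in C_1:|A(f)|<e^{-4h}|C|\}\qquad\text{and}\qquad C_3=C_1-C_2$$
are convex. If $|C_2|\ge|C|/3$ then $h(C_2)>4h-\ln3>3h$, contrary to the choice of $C$. Therefore $|C_3|\ge|C|/2$.

*Finding a smaller region.* Order $C_1$ at random, and color each $f\in C_3$ by the first element of $A(f)$. Every color class $U$ is convex, because the sets $A(f)$ are nested along reachability. All of $U$ is reached by one element of $C_1$, so
$$|\widehat U|\le2e^{-h/2}|C|\le e^{-h/2}|W|.$$

Consider consecutive elements $f,f'\in C_3$ of a $j$-path. Their colors differ with probability
$$1-\frac{|A(f)|}{|A(f')|}\le\ln\frac{|A(f')|}{|A(f)|}.$$
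The path meets $C_3$ in an interval, and along this interval the bounds sum to at most $4h$. So the path meets at most $1+4h\le5h$ classes in expectation.

By (3), some order gives $\sum_U\partial(\widehat U)\le20h\,\partial(W)$. On the other hand, $\sum_U|\widehat U|=2|C_3|\ge|W|/h$. Some class $U$ therefore has
$$\psi(\widehat U)\le20h^2\psi(W)\qquad\text{and}\qquad|\widehat U|\le e^{-h/2}|W|.$$

If $\psi(W)=0$, this contradicts the minimality of $|W|$. Otherwise the choice of $W$ gives $20h^2e^{-h/(8D)}\ge1$, so $h=O(D\log2D)$. Since $h(E)\le h$, the lemma follows from (2). ∎

The proof of Theorem 2 is complete.
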